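# Purest Quantum State Identification with Two-Outcome Measurements: Nearly Tight Bounds for Adaptive Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Chen, Wu, Xie and Li proved an error lower bound $\exp(-O(NH_1/d))$ for finding the purest of $K$ unknown states of dimension $d=2^n$ from $N$ copies. Their bound assumes that one two-outcome POVM is drawn once and used on every copy. We determine, up to logarithmic factors, what is possible when each copy receives its own adaptively chosen two-outcome POVM. Assume that $n\ge2$, that lower bounds $\Delta_2\le\dots\le\Delta_K$ on the purity gaps are given, and that these bounds and the target error $\delta$ are below absolute constants. With $L=\log(1/\delta)$, the required number of copies is
$$\widetilde\Theta\left(\sum_{i=2}^K\left[\min\left\{\frac{dL}{\Delta_i^2},\Big(\frac{d^2L}{\Delta_i^2}\Big)^{2/3}\right\}+\frac{dL}{\Delta_i}+\frac{L}{\Delta_i^2}\right]\right),$$
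where the tilde hides $\log K$ and $\log^2(L/\Delta_2)$. For gaps at least $1/d$, the exponent of Yu et al. is therefore attained up to $\log K$, but only adaptively and only at large budgets. In the same model, estimating purity to small additive error $\varepsilon$ takes $\widetilde\Theta(\min\{d/\varepsilon^2,(d/\varepsilon)^{4/3}\}+1/\varepsilon^2)$ copies. The main step is to show that, after a few directions are revealed, the posterior of an arbitrary adaptive learner is dominated by a strongly log-concave measure.

## 1 Introduction

Purity measures how much noise a quantum device has added to the state it prepares. Yu et al. [YCW+25] introduced purest quantum state identification (PQSI), in which a learner divides a budget of copies among several devices and must name the least noisy one.

Their lower bound concerns measurements that return one bit per copy, such as reading a single qubit after a unitary. It applies when the same POVM is used throughout and both of its elements have trace above 16. No algorithm in [YCW+25] uses two-outcome single-copy measurements. It was therefore unclear whether the bound survives a change of POVM between copies, and whether its rate can be achieved. We answer both questions.

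**Problem Model.** For states $\rho_1,\dots,\rho_K$, let $\Delta_{(i)}$ be the difference between the largest and the $i$-th largest purity.

**Problem 1.1 (PQSI with two-outcome measurement).** The learner is given $\boldsymbol\Delta=(\Delta_2\le\dots\le\Delta_K)$ and is promised that $\Delta_{(i)}\ge\Delta_i>0$ for all $i\ge2$. In each of at most $N$ rounds:

- it chooses one of the states and receives a fresh copy;
- it chooses a POVM $\{M_0,M_1\}$ and measures that copy.

Both choices may be random and may depend on all earlier outcomes. The learner then names the purest state.

Let $N^\star(\boldsymbol\Delta,\delta)$ be the least budget that allows worst-case error at most $\delta$. Define
$$\alpha(\Delta,L)=\min\left\{\frac{dL}{\Delta^2},\Big(\frac{d^2L}{\Delta^2}\Big)^{2/3}\right\},\qquad \beta(\Delta,L)=\frac{dL}{\Delta}+\frac{L}{\Delta^2}.$$

**Algorithms.** We learn a rough approximation of each state and then estimate the squared distance to it.

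**Theorem 1.2 (Informal version of Theorem 4.2).** Error $\delta$ is achievable with $O\big(\sum_i(\alpha+\beta)(\Delta_i,\log(K/\delta))\big)$ copies.

**Lower Bound.** Our main result is that no adaptive strategy does substantially better.

**Theorem 1.3 (Informal version of Theorem 5.6).** Let $n\ge2$, let $\Delta_K$ and $\delta$ be below absolute constants, and put $L=\log(1/\delta)$. Every learner for Problem 1.1 with error at most $\delta$ needs
$$\Omega\left(\sum_{i=2}^K\left[\frac{\alpha(\Delta_i,L)}{\log^2(L/\Delta_i)}+\beta(\Delta_i,L)\right]\right)\text{ copies.}$$

For two states with gap $\Delta\ge1/d$, inverting these bounds gives three regimes. The table ignores constants and logarithms, and applies once the optimal error $e_N$ is below a small constant.

| Budget | $\log(1/e_N)$ |
|---|---|
| $N\le d^2$ | $N\Delta^2/d$ |
| $d^2\le N\le d^2/\Delta^2$ | $N^{3/2}\Delta^2/d^2$ |
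| $N\ge d^2/\Delta^2$ | $N\Delta/d$ |

The last row is the rate in [YCW+25]. In the first row we improve their exponent by a factor $1/\Delta$, up to logarithms, against a much larger class of learners. Non-adaptive POVMs, which include the model of [YCW+25], stay at the rate of the first row for every budget (Theorem 6.1).

**Structure of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithm and Section 5 the adaptive lower bound. Section 6 treats non-adaptive measurements, and Section 7 lists open questions. Full proofs are in the appendices.

## 2 Related Work

**Purity estimation.** With unrestricted single-copy POVMs, additive error $\varepsilon$ costs $\Theta(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies. The upper bound is from [ALL22]. The lower bound was completed by Li et al. [LLT+26], following [GHYZ24]. Li et al. also treat fixed-confidence PQSI with limited quantum memory. These works do not limit the number of outcomes.

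The closest work in technique is by Lee and Wadhwa [LW26], who settle relative-error estimation with unrestricted single-copy POVMs. Their adaptive estimator corrects a pilot estimate to first order, as ours does, in the tradition of [BR88]. Our non-adaptive lower bound uses their comparison of two spike strengths. Their adaptive lower bound uses linear Gaussian perturbations of $I/d$, which reduce to a problem with an exactly Gaussian posterior. Such states have purity $O(1/d)$. We need much purer states, which depend quadratically on the hidden Gaussian matrix, so our posterior is not Gaussian.

**Restricted measurements.** Liu and Acharya [LA24] study state certification with few-outcome measurements. Classically, Butucea, Rohde and Steinberger [BRS23] show that interaction helps in estimating a quadratic functional under local privacy. We know of no earlier nearly tight bounds for purity estimation or PQSI with adaptive two-outcome measurements.

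**Classical best arm identification.** We use successive rejects [ABM10]. Our reduction raises one arm above the best, as in [CL16] and, for PQSI, [LLT+26].

## 3 Preliminaries and Notations

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

| Notation | Description |
|---|---|
| $d=2^n$ | dimension, with $n\ge2$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | operator and Frobenius norms |
| $\langle\cdot,\cdot\rangle$ | Frobenius inner product |
| $H_1$, $H_2$ | $\min_{i\ge2}\Delta_i/i$ and $\min_{i\ge2}\Delta_i^2/i$ |
| $e_N$ | optimal worst-case error with budget $N$ |
| $q(\Delta,L)$ | $\max\{1,(L/(d\Delta^2))^{1/3}\}$ |

Note that $\alpha(\Delta,L)=dL/(\Delta^2q(\Delta,L))$.

**Random observables.** A random observable is $O=UZU^\dagger$, where $U$ is Haar distributed and $Z=\mathrm{diag}(I_{d/2},-I_{d/2})$. Measuring it means applying $\{(I\pm O)/2\}$. The outcome $x=\pm1$ has mean $\mathrm{Tr}(O\rho)$. Put $d_*=(d^2-1)/d$. By Schur's lemma, for traceless Hermitian $F$,
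$$d_*\,\mathbb E[\mathrm{Tr}(OF)\,O]=F. \tag{1}$$

**Non-adaptive learners.** A learner is non-adaptive if it draws, before seeing any outcome, a list of POVMs for each state and uses each list in order. It may still choose adaptively which state to sample next.

## 4 Algorithm for PQSI with two-outcome measurement

For any known state $\sigma$,
$$\mathrm{Tr}\rho^2=2\,\mathrm{Tr}(\rho\sigma)-\mathrm{Tr}\sigma^2+\|\rho-\sigma\|_F^2 .$$
The first term can be measured directly. The last term becomes cheaper to estimate as $\sigma$ approaches $\rho$. An integer $r$ controls how much is spent on finding $\sigma$.

**Algorithm 1 (purity estimation with parameters $\varepsilon,L,r$).**

1. If $r=1$, set $\sigma=I/d$. Otherwise measure $T_1=\lceil Cdr(dr+L)\rceil$ independent random observables once each. Let $\sigma$ be the state nearest in Frobenius norm to $\hat\rho=I/d+(d_*/T_1)\sum_tx_tO_t$.
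2. Draw $\lceil CL\rceil$ groups of $\lceil C/(r\varepsilon)^2\rceil$ random observables. For each observable $O$, take two independent averages $\bar x,\bar x'$ of $dr$ outcomes and form $Y=d_*(\bar x-\mathrm{Tr}\,O\sigma)(\bar x'-\mathrm{Tr}\,O\sigma)$. Let $\hat Y$ be the median of the group means.
3. Apply $\{\sigma,I-\sigma\}$ to $\lceil CL/\varepsilon^2\rceil$ copies. Let $\hat p$ be the frequency of the first outcome.
4. Output $2\hat p-\mathrm{Tr}\sigma^2+\hat Y$.

**Lemma 4.1.** Let $0<\varepsilon\le1$, $L\ge1$ and $1\le r\le\min\{d,1/\varepsilon\}$. With probability at least $1-e^{-L}$, Algorithm 1 has error at most $\varepsilon$. It uses
$$O\left(\frac{dL}{r\varepsilon^2}+\mathbf 1\{r\ge2\}\,dr(dr+L)\right)$$
copies. For $r=\lfloor\min\{q(\varepsilon,L),1/\varepsilon,d\}\rfloor$ this is $O((\alpha+\beta)(\varepsilon,L))$.

*Proof Sketch.* Step 1 gives $\|\rho-\sigma\|_F^2\le4/r$. Then $Y$ is an unbiased estimate of this quantity with variance $O(1/r^2)$. See Appendix B.1. ∎

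**Algorithm 2 (successive rejects).** Let $\varepsilon_i$ be the largest power of two not exceeding $\Delta_i/3$. For $i=K,\dots,2$:

1. If $i=K$ or $\varepsilon_i\ne\varepsilon_{i+1}$, estimate the purities of the $i$ surviving states afresh to accuracy $\varepsilon_i$. Use $L=\log(K^2/\delta)$ and the value of $r$ in Lemma 4.1.
2. Discard the survivor with the smallest current estimate.

Output the last survivor.

**Theorem 4.2.** For $\Delta_K\le1$ and $\delta\le1/2$,
$$N^\star(\boldsymbol\Delta,\delta)\le C\sum_{i=2}^K(\alpha+\beta)\big(\Delta_i,\log(K/\delta)\big).$$

The proof is in Appendix B.2.

## 5 Lower bound for PQSI with two-outcome measurement

In this section and the next, $\Delta_K\le c_0$, $\delta\le\delta_0$ and $L=\log(1/\delta)$, where $c_0,\delta_0$ are sufficiently small absolute constants.

### 5.1 Problem reduction

**Definition 5.1.** Two distributions $\pi_0,\pi_1$ on states $\omega$ of dimension $d-1$ form a *$(\Delta,T)$-hard pair* if the following hold.

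1. For some $p\in[0,1]$, we have $\pi_0(\mathrm{Tr}\,\omega^2>p)\le0.01$ and $\pi_1(\mathrm{Tr}\,\omega^2<p+50\Delta)\le e^{-L}$.
2. For every two-outcome learner using at most $T$ copies of $\omega$, every event of its record that has probability at least $1/2$ under $\pi_0$ has probability at least $e^{-L/2}$ under $\pi_1$.

**Lemma 5.2.** If a $(\Delta_i,T_i)$-hard pair exists for every $i\ge2$, then $N^\star(\boldsymbol\Delta,\delta)\ge\frac14\sum_iT_i$. The same holds with all learners restricted to be non-adaptive.

**Lemma 5.3.** For $\Delta\le c_0$, there are $(\Delta,T)$-hard pairs with $T=cL/\Delta^2$ and with $T=cdL/\Delta$. Against non-adaptive learners there is one with $T=cdL/\Delta^2$.

These lemmas are proved in Appendices C.1 and C.2. They give the term $\beta$.

### 5.2 Random states with a common mean

The term $\alpha$ requires a different construction. In this subsection $d$ may be any dimension. For $|s|\le1/4$, put
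$$v_1(s)=2+s,\qquad v_2(s)=1-s.$$
Let $G=[G_1,G_2]$, where $G_j\in\mathbb R^{d\times r}$ has independent $\mathcal N(0,v_j(s))$ entries. Define
$$X=\frac{GG^{\mathsf T}}r,\qquad\omega_G=\frac{I+X}{\mathrm{Tr}(I+X)},$$
and let $\pi_s$ be the law of $\omega_G$. The mean of $X$ is $3I$ for every $s$, but the purity depends on $s$.

**Lemma 5.4.** Let $64\le r\le d$ and $0<s\le1/4$. There is $p\in[0,1]$ such that
$$\pi_0(\mathrm{Tr}\,\omega^2>p)\le\frac{C}{s^2dr},\qquad \pi_s\Big(\mathrm{Tr}\,\omega^2<p+\frac s{16r}\Big)\le3e^{-cs^2dr}.$$

The proof is in Appendix C.3. The next theorem is the core of the paper.

**Theorem 5.5.** There is an absolute constant $C_1\ge3$ with the following property. Consider an adaptive two-outcome learner using $T$ copies, and let $P_s$ be the law of its record under $\pi_s$. Put $b=2T/d$ and $\Lambda=C_1\log(2+b)$. If $r\ge32\Lambda$ and $0\le s\le1/4$, then
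$$P_0(\mathcal E)\ge\frac12\quad\Longrightarrow\quad P_s(\mathcal E)\ge\frac1{300}\exp\left(-\frac{Cs^2\Lambda b}{r}\right).$$

*Proof Sketch.* We reveal $G$ on the few directions that the learner has measured heavily. On the remaining directions, the gradient of the log-likelihood in $X$ is small at typical points. Since the log-likelihood is concave in $X$, the posterior is then at most twice a strongly log-concave measure.

We next move this posterior toward the prior with parameter $s$, by an affine map that preserves the posterior mean of $X$ exactly. The likelihood of each observed outcome is then unchanged on average, and concentration controls its fluctuation. See Appendix C.4. ∎

### 5.3 Error probability lower bound

**Theorem 5.6.** For $n\ge2$, $\Delta_K\le c_0$, $\delta\le\delta_0$ and $L=\log(1/\delta)$,
$$N^\star(\boldsymbol\Delta,\delta)\ge c\sum_{i=2}^K\left[\frac{\alpha(\Delta_i,L)}{\log^2(L/\Delta_i)}+\beta(\Delta_i,L)\right].$$

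*Proof.* Fix a gap $\Delta$, and write $\Lambda_0=\log(L/\Delta)$ and $q=q(\Delta,L)$. For a large constant $C_2$ and then a small constant $c_2$, set
$$r=\lceil C_2\Lambda_0q\rceil,\qquad s=800\Delta r,\qquad T=\frac{c_2\,\alpha(\Delta,L)}{\Lambda_0^2}.$$

If $r>d-1$ or $s>1/4$, then $\Lambda_0q\ge c\min\{d,1/\Delta\}$. Hence $\alpha/\Lambda_0^2\le C\beta$, and Lemma 5.3 already gives a hard pair of the required size.

Otherwise use $\pi_0,\pi_s$ in dimension $d-1$. We have $s/(16r)=50\Delta$ and $s^2(d-1)r\ge C_2^3L$. So Lemma 5.4 gives condition 1 of Definition 5.1.

Since $b\le L/\Delta^2$, we have $\Lambda\le2C_1\Lambda_0\le r/32$. The exponent in Theorem 5.5 is at most
$$C\Delta^2r\Lambda_0T/d\le CC_2c_2L\le L/4 .$$
Also $1/300\ge e^{-L/4}$ when $\delta_0$ is small. This gives condition 2.

For each $i$, take the hard pair with the largest $T$ among this one and the first two of Lemma 5.3. Lemma 5.2 completes the proof. ∎

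**Corollary 5.7.** Let $n\ge2$ and $\varepsilon\le c_0/3$. The number of adaptive two-outcome measurements needed to estimate purity to additive error $\varepsilon$ with probability $2/3$ is
$$\Theta\left(\min\Big\{\frac d{\varepsilon^2},\Big(\frac d\varepsilon\Big)^{4/3}\Big\}+\frac1{\varepsilon^2}\right),$$
up to a factor $\log^2(1/\varepsilon)$ in the lower bound on the first term.

*Proof.* The upper bound is Lemma 4.1 with $L=2$. Conversely, the median of a constant number of estimates for each state solves Problem 1.1 with $K=2$, $\Delta_2=3\varepsilon$ and error $\delta_0$. ∎

The rate thus changes at $\varepsilon=d^{-1/2}$ and again at $\varepsilon=d^{-2}$.

## 6 PQSI with non-adaptive two-outcome measurement

**Theorem 6.1.** Under the assumptions of Theorem 5.6, the least budget $N^\star_{\rm na}$ for non-adaptive learners satisfies
$$c\log\frac1\delta\sum_{i=2}^K\frac d{\Delta_i^2}\le N^\star_{\rm na}\le C\log\frac K\delta\sum_{i=2}^K\frac d{\Delta_i^2}.$$

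*Proof.* Lemmas 5.2 and 5.3 give the lower bound. For the upper bound, run Algorithm 2 with $r=1$. All its POVMs can then be drawn in advance, and Appendix B.2 applies with $dL/\varepsilon^2$ in place of $\alpha+\beta$. ∎

**Corollary 6.2.** Fix $n\ge2$, $K$ and $\boldsymbol\Delta$ with $\Delta_K\le c_0$. As $N\to\infty$, the lower and upper limits of $N^{-1}\log(1/e_N)$ are within absolute constant factors of
$$\Big(\sum_{i\ge2}\Big[\frac d{\Delta_i}+\frac1{\Delta_i^2}\Big]\Big)^{-1}\ \text{(adaptive)},\qquad \Big(\sum_{i\ge2}\frac d{\Delta_i^2}\Big)^{-1}\ \text{(non-adaptive)}.$$

*Proof.* As $\delta\to0$, we have $\alpha=o(L)$ and $\log(K/\delta)\sim L$. Apply Theorems 4.2, 5.6 and 6.1. ∎

Since $1/(2H_1)\le\sum_i1/\Delta_i\le(\log K)/H_1$, the adaptive exponent lies between $cH_1/(d\log K)$ and $CH_1/d$ when $\Delta_2\ge1/d$. The non-adaptive exponent is at most $CH_2/d$.

## 7 Conclusion and Outlook

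The lower bound of [YCW+25] extends to all adaptive two-outcome strategies. For gaps at least $1/d$ it is nearly attained at large budgets, and at smaller budgets it can be improved polynomially.

We have not removed the factor $\log^2(L/\Delta)$, nor the difference between $\log(K/\delta)$ and $\log(1/\delta)$. Our algorithm uses the promised gaps and is not computationally efficient. The proof of Theorem 5.5 also covers POVMs with $\ell$ outcomes, with $b=\ell T/d$. The full tradeoff in $\ell$ remains open.

## Appendix A. Auxiliary tools

**Fact A.1** [Mec19]. A 1-Lipschitz function $f$ of a Haar unitary, in Frobenius norm, satisfies $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cdu^2}$.

In particular, for a random observable $O$ and Hermitian $F$, the variable $\mathrm{Tr}(OF)$ is centered and sub-Gaussian with variance proxy $C\|F\|_F^2/d$.

**Fact A.2** [BGL14]. Let $\tilde\nu\propto e^{-\tilde U}$ on a Euclidean space, where $\tilde U(x)-|x|^2/8$ is convex. Then $\mathrm{Var}\,f\le4\,\mathbb E|\nabla f|^2$. Every 1-Lipschitz $f$ satisfies $\tilde\nu(|f-\mathbb Ef|>u)\le2e^{-u^2/8}$.

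**Fact A.3** (Lieb's inequality; see [Tro11]). For a fixed symmetric matrix $A$ and a random symmetric matrix $\xi$,
$$\mathbb E\,\mathrm{Tr}\,e^{A+\xi}\le\mathrm{Tr}\,e^{A+\log\mathbb Ee^\xi}.$$

**Fact A.4.** A smooth convex function $f$ of a standard Gaussian vector satisfies
$$\mathrm{Var}\,f\le\mathbb E|\nabla f|^2,\qquad \mathbb P(f\le\mathbb Ef-u)\le\exp\big(-u^2/(2\,\mathbb E|\nabla f|^2)\big).$$

The first bound is the Poincaré inequality. For the second, let $A$ be the event in question, and couple the Gaussian optimally with its conditioning on $A$. Convexity and Talagrand's transport inequality [BGL14] give $u\le(\mathbb E|\nabla f|^2)^{1/2}(2\log(1/\mathbb P(A)))^{1/2}$.

## Appendix B. Proof of upper bound

### B.1 Proof of Lemma 4.1

*Step 1.* This is projected least squares, as in [GKKT20]. Suppose $r\ge2$ and let $E=\hat\rho-\rho$. By (1), $\mathbb EE=0$. Since $|x_t|=1$, Fact A.1 gives, for Hermitian $F$ with $\|F\|_F\le1$,
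$$\mathbb P(|\langle E,F\rangle|>u)\le2e^{-cT_1u^2/d}.$$

Let $\|E\|_{(r)}$ be the maximum of $\langle E,F\rangle$ over such $F$ of rank at most $r$. This set has a $1/4$-net of size $e^{Cdr}$, by the covering argument of [CP11]. A difference of two of its elements splits into two orthogonal pieces of rank at most $r$. Hence $\|E\|_{(r)}$ is at most twice the maximum over the net. A union bound gives $\|E\|_{(r)}\le r^{-1/2}$ with probability at least $1-e^{-L}/3$.

Put $F=\rho-\sigma$, which has trace norm at most 2. Because $\sigma$ is a projection onto a convex set containing $\rho$, we have $\|F\|_F^2\le|\langle E,F\rangle|$. After the $r$ eigenvalues of $E$ largest in modulus are removed, the remainder has operator norm at most $\|E\|_{(r)}/\sqrt r$. Therefore
$$\|F\|_F^2\le r^{-1/2}\big(\|F\|_F+2r^{-1/2}\big),$$
which gives $\|F\|_F^2\le4/r$. For $r=1$ this bound is automatic.

*Steps 2 and 3.* Condition on $\sigma$. By (1), $\mathbb EY=\|F\|_F^2$. By Fact A.1,
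$$\mathbb EY^2\le d_*^2\,\mathbb E\Big(\mathrm{Tr}(OF)^2+\frac1{dr}\Big)^2\le\frac C{r^2}.$$
Chebyshev's inequality puts each group mean within $\varepsilon/2$ of $\|F\|_F^2$ with probability at least $3/4$. Hoeffding's inequality gives the same accuracy for the median, except with probability $e^{-L}/3$. It also gives $|\hat p-\mathrm{Tr}(\rho\sigma)|\le\varepsilon/4$, except with probability $e^{-L}/3$. The total error is at most $\varepsilon$.

*Cost.* Since $r\le\min\{d,1/\varepsilon\}$, Steps 2 and 3 use $O(dL/(r\varepsilon^2))$ copies. For the stated $r$, this is $O(\alpha+\beta)$. If that $r$ is at least 2, then $r^3\le L/(d\varepsilon^2)$ and $r\le1/\varepsilon$. So both $d^2r^2$ and $drL$ are at most $dL/(r\varepsilon^2)$. ∎

### B.2 Proof of Theorem 4.2

At most $K^2$ estimates are computed, so all are accurate with probability at least $1-\delta$. Among $i$ survivors, one has gap at least $\Delta_i>2\varepsilon_i$. Hence the purest state is never discarded.

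The state discarded in phase $i$ was estimated at distinct dyadic accuracies, all at least $\varepsilon_i$. The function $\alpha+\beta$ at least doubles when its first argument is halved. So this state costs $O((\alpha+\beta)(\Delta_i,\log(K/\delta)))$ copies. The winner costs as much as the state discarded in phase 2. ∎

## Appendix C. Proof of lower bound

### C.1 Proof of Lemma 5.2

Let $(\pi_0^i,\pi_1^i)$ be the $i$-th hard pair, with threshold $p_i$. By continuity, there is $w_i\in[0.5,0.8]$ with
$$w_i^2+(1-w_i)^2p_i=0.6-\Delta_i .$$
Fix $\rho_1$ of purity $0.6$. For $i\ge2$ set $\rho_i=w_i|0\rangle\langle0|\oplus(1-w_i)\omega_i$. Draw the $\omega_i$ independently from $\pi_0^i$ conditioned on $\mathrm{Tr}\,\omega_i^2\le p_i$. Every resulting instance satisfies the promise, and $\rho_1$ is its purest state.

Suppose a learner has error at most $\delta$ with $N<\frac14\sum_iT_i$. Then some $i\ge2$ is sampled fewer than $T_i/4$ times in expectation. Let $\mathcal E$ be the event that state $i$ is sampled at most $T_i$ times and the output is 1. By Markov's inequality, $\mathbb P(\mathcal E)\ge3/4-\delta$. Removing the conditioning on $\omega_i$ changes this by at most $0.01$, so it stays above $1/2$.

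A two-outcome measurement of $\rho_i$ is a two-outcome measurement of $\omega_i$. We can simulate the other states and stop before exceeding $T_i$ copies of $\omega_i$. This simulation preserves non-adaptivity. By condition 2, $\mathcal E$ has probability at least $e^{-L/2}$ when $\omega_i\sim\pi_1^i$.

Under $\pi_1^i$, except with probability $e^{-L}$,
$$\mathrm{Tr}\rho_i^2\ge0.6-\Delta_i+0.04\cdot50\Delta_i=0.6+\Delta_i .$$
Such an instance satisfies the promise, and the output 1 is wrong on it. Thus $e^{-L/2}\le e^{-L}+\delta=2e^{-L}$, which is false for small $\delta_0$. ∎

### C.2 Proof of Lemma 5.3

Let $P_0,P_1$ be the laws of the record. Data processing gives $P_0(\mathcal E)\log(1/P_1(\mathcal E))\le\mathrm{KL}(P_0\|P_1)+\log2$. So condition 2 follows from $\mathrm{KL}(P_0\|P_1)\le L/8$.

For the first pair, use $\mathrm{diag}(u,1-u,0,\dots)$ with $u=3/4$ and $u=3/4+50\Delta$. The purities differ by at least $50\Delta$. Each copy contributes at most $C\Delta^2$ to the divergence.

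For the other pairs, put $d'=d-1$ and $\omega_\theta=(1-\theta)I/d'+\theta|\psi\rangle\langle\psi|$ with Haar $\psi$. Its purity is $1/d'+(1-1/d')\theta^2$. For $0\preceq M\preceq I$, the variance of $\langle\psi|M|\psi\rangle$ is at most $\mathrm{Tr}M/(d'(d'+1))$. Now bound KL by $\chi^2$. For a two-outcome POVM chosen independently of $\psi$, the average divergence from $\omega_\theta$ to $\omega_{\theta'}$ is at most
$$\frac{2(\theta-\theta')^2}{(1-\theta')\,d}.$$
By convexity and the chain rule, $\mathrm{KL}(P_0\|P_1)$ is at most $T$ times this quantity in each of two cases.

- Take $\theta=0$ and $\theta'=10\sqrt\Delta$. The record under $\theta=0$ is independent of $\psi$, so the learner may be adaptive. This gives $T=cdL/\Delta$.
- Take $\theta=1/2$ and $\theta'=1/2+100\Delta$, with a non-adaptive learner. This gives $T=cdL/\Delta^2$.

In both cases the purities differ by at least $50\Delta$. ∎

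### C.3 Proof of Lemma 5.4

Put $x=\mathrm{Tr}X$ and $u=\mathrm{Tr}X^2$. The purity is $\Psi(x,u)=(d+2x+u)/(d+x)^2$, which increases with $u$. Wishart moments give
$$\mathbb E_sx=3d,\qquad\bar u_s:=\mathbb E_su=9d+\frac{d(d+1)}r(5+2s+2s^2).$$
Hence $\Psi(3d,\bar u_s)-\Psi(3d,\bar u_0)\ge s/(8r)$.

Near these points, $|\partial_x\Psi|\le C/(dr)$ and $\partial_u\Psi\le C/d^2$. For small $c_1$, changing $x$ by at most $c_1sd$ and $u$ by at most $c_1sd^2/r$ therefore changes $\Psi$ by at most $s/(32r)$. Take $p=\Psi(3d,\bar u_0)+s/(32r)$, which is less than 1.

Chi-square tail bounds give $\mathbb P(|x-3d|>c_1sd)\le2e^{-cs^2dr}$. The function $u$ is convex in $G$, and since $r\le d$,
$$\mathbb E\|\nabla u\|_F^2=\frac{16}{r^4}\,\mathbb E\|GG^{\mathsf T}G\|_F^2\le\frac{Cd^3}{r^3}.$$
By Fact A.4, an upward deviation of $u$ by $c_1sd^2/r$ has probability at most $C/(s^2dr)$. A downward deviation of that size has probability at most $e^{-cs^2dr}$. Use the first bound under $\pi_0$ and the second under $\pi_s$. ∎

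### C.4 Proof of Theorem 5.5

All probabilities are under $s=0$ unless stated otherwise, and $v_j=v_j(0)$. The states are real, so we may replace each POVM element by its real part. We ignore elements equal to zero.

**Step 1: a likelihood that is concave in $X$.** After each measurement, append to the record an exponential variable $\tau_t$ of rate $\mathrm{Tr}(I+X)/d$, drawn independently given $G$. The learner ignores it. The record also contains the learner's random seed.

Let $m_t$ be the POVM element observed at time $t$, divided by its trace, and put $a_t=1+\mathrm{Tr}(m_tX)\ge1$. The normalization of $\omega_G$ cancels against the rate of $\tau_t$. Up to a term independent of $G$, the log-likelihood is therefore
$$\ell(X)=\sum_t\Big(\log a_t-\frac{\tau_t}d\mathrm{Tr}X\Big).$$
It is concave in $X$, with gradient
$$Q=\sum_t\xi_t,\qquad\xi_t=\frac{m_t}{a_t}-\frac{\tau_t}dI\preceq I .$$

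Condition on $G$ and the past, and let $\{M_0,M_1\}$ be the next POVM. Outcome $y$ has probability $\mathrm{Tr}(M_y(I+X))/\mathrm{Tr}(I+X)$. The two terms of $\xi_t$ are independent, and both have mean $I/\mathrm{Tr}(I+X)$. An exponential variable has second moment twice its squared mean. It follows that, conditionally,
$$\mathbb E\xi_t=0,\qquad\mathbb E\xi_t^2=\mathbb E\frac{m_t^2}{a_t^2}\preceq V_t:=\frac1d\sum_y\frac{M_y}{\mathrm{Tr}M_y}. \tag{2}$$
The matrix $V=\sum_tV_t$ is a function of the record, and $\mathrm{Tr}V\le b$.

Put $\Xi=\sum_t\|m_t\|/a_t$. Its terms lie in $[0,1]$ and have conditional mean at most $\sum_y\|M_y\|/d\le2/d$. Thus $\mathbb E\Xi\le b$ and $\mathbb Ee^\Xi\le e^{2b}$, and so $\|\Xi\|_{L^4}\le C(1+b)$.

Let $S=\nabla_G\ell=2QG/r$. Martingale orthogonality and (2) give
$$\mathbb E\|S\|_F^2=\frac4r\sum_t\mathbb E\frac{\mathrm{Tr}(m_t^2X)}{a_t^2}\le\frac4r\mathbb E\Xi\le\frac{4b}r. \tag{3}$$

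**Step 2: revealing the heavily measured directions.** Put $\lambda=32\Lambda/r\le1$ and $Y=\lambda Q-\lambda^2V$. Since $e^x\le1+x+x^2$ for $x\le1$, (2) gives $\log\mathbb Ee^{\lambda\xi_t}\preceq\lambda^2V_t$ conditionally. Iterating Fact A.3 yields $\mathbb E\,\mathrm{Tr}\,e^Y\le d$. Also $\mathbb E\,\mathrm{Tr}\,Y\ge-b$.

Following [Min17], we subtract the linear part to remove the dimension: $\mathbb E\,\mathrm{Tr}(e^Y-I-Y)\le b$. The function $e^x-1-x$ is nonnegative, so
$$\mathbb P(\lambda_{\max}(Y)>\Lambda)\le2be^{-\Lambda}.$$

Let $\Pi$ be the spectral projector of $V$ for eigenvalues at most $r/(32\lambda)$. Then
$$k:=\mathrm{rank}(I-\Pi)\le1024\Lambda b/r^2. \tag{4}$$
If $Y\preceq\Lambda I$, then $\Pi Q\Pi\preceq(r/32+\Lambda/\lambda)I=(r/16)I$. So $\kappa:=\lambda_{\max}(\Pi Q\Pi)/r$ satisfies
$$\mathbb P(\kappa>1/16)\le2be^{-\Lambda}. \tag{5}$$

Let $\mathcal H$ be generated by the record and $(I-\Pi)G$. Let $\nu$ be the conditional law of $H=\Pi G$ given $\mathcal H$. Its density is proportional to $e^{-U}$, where
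$$U(H)=\sum_j\frac{\|H_j\|_F^2}{2v_j}-\ell(X).$$

**Step 3: domination by a strongly log-concave measure.** Let $\chi$ be the function of $\kappa$ that equals 1 below $1/16$, equals 0 above $1/8$, and is linear in between. We have $\|\nabla a_t\|_F\le2\sqrt{a_t/r}$, and hence $\|\nabla\kappa\|_F\le2\Xi/r$ almost everywhere. As $r\ge32$, this gives $\|\nabla\chi\|_F\le\Xi\,\mathbf 1\{\kappa>1/16\}$.

By (5) and Cauchy–Schwarz, for large $C_1$,
$$\mathbb E\big[1-\chi^2+4\|\nabla\chi\|_F^2\big]\le C(1+b)^2\sqrt{2be^{-\Lambda}}\le\frac1{200}.$$
Let $\mathcal G\in\mathcal H$ be the event that the $\nu$-expectation of the bracket is at most $1/2$. By Markov's inequality, $\mathbb P(\mathcal G)\ge0.99$. Until Step 7, fix an outcome in $\mathcal G$.

Take any $H$ with $\kappa(H)\le1/8$, and any $\Gamma=\Pi\Gamma$. Replacing $G$ by $G+\Gamma$ changes $X$ by $(G\Gamma^{\mathsf T}+\Gamma G^{\mathsf T}+\Gamma\Gamma^{\mathsf T})/r$. Concavity of $\ell$ and $v_j\le2$ give
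$$\begin{aligned}U(H+\Gamma)-U(H)-\langle\nabla U(H),\Gamma\rangle&\ge\frac14\|\Gamma\|_F^2-\frac1r\langle\Gamma,Q\Gamma\rangle\\&\ge\frac18\|\Gamma\|_F^2 .\end{aligned}$$
Each such $H$ therefore supplies a quadratic lower bound for $U$ that is valid on the whole space.

Let $\tilde U$ be the supremum of these lower bounds. Then $\tilde U\le U$, with equality on $\{\kappa\le1/8\}$, and $\tilde U-\|\cdot\|_F^2/8$ is convex. Let $\tilde\nu\propto e^{-\tilde U}$ and $z=\int e^{-U}/\int e^{-\tilde U}$. We have $\nu\le\tilde\nu/z$ everywhere, and $\tilde\nu=z\nu$ on $\{\kappa\le1/8\}$.

Applying Fact A.2 to $\chi$ gives
$$z\,\mathbb E_\nu\chi^2-z^2(\mathbb E_\nu\chi)^2\le4z\,\mathbb E_\nu\|\nabla\chi\|_F^2 .$$
Hence $z\ge\mathbb E_\nu\chi^2-4\,\mathbb E_\nu\|\nabla\chi\|_F^2\ge1/2$, and so
$$\nu\le2\tilde\nu. \tag{6}$$

Write $\bar G=\mathbb E_\nu G$ and $\eta=G-\bar G$. By (6) and Fact A.2, the covariance of $\eta$ under $\nu$ is at most $8I$. Likewise, 1-Lipschitz functions have tails $Ce^{-cu^2}$ about their $\nu$-means.

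We also need a bound for quadratic functions $\varphi=\langle w,\eta\rangle+\langle\eta,\mathcal B\eta\rangle$, where $\mathcal B$ is a linear map with Hilbert–Schmidt norm $\|\mathcal B\|_{\rm HS}$:
$$\|\varphi-\mathbb E_\nu\varphi\|_{L^4(\nu)}\le C(\|w\|_F+\|\mathcal B\|_{\rm HS}). \tag{7}$$
By (6), the left side is at most $C\|\varphi-\mathbb E_{\tilde\nu}\varphi\|_{L^4(\tilde\nu)}$. The Poincaré inequality, applied to the centered function and to its square, bounds this by $C\|\nabla\varphi\|_{L^4(\tilde\nu)}$. The means of $\nu$ and $\tilde\nu$ are within distance $\sqrt8$. So each unit linear functional of $\eta$ has $L^4(\tilde\nu)$-norm at most $C$. Apply this to the coordinates of $\nabla\varphi=w+(\mathcal B+\mathcal B^{\mathsf T})\eta$ and use Minkowski's inequality to obtain (7).

**Step 4: a map that preserves the posterior mean of $X$.** On the range of $\Pi$, define
$$\Sigma_j=\frac1r\mathbb E_\nu\eta_j\eta_j^{\mathsf T},\qquad\Sigma(s)=\sum_j\frac{v_j(s)}{v_j}\Sigma_j=\Sigma(0)+s\Sigma' .$$
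Here $0\prec\Sigma_j\preceq8I$ and $-\Sigma(0)\preceq\Sigma'\preceq\Sigma(0)$. With $\mu$ the arcsine law on $[0,1]$, let
$$R_s=\int_0^1\big(t\Sigma(s)+(1-t)\Sigma(0)^{-1}\big)^{-1}\mu(dt).$$
This is the matrix geometric mean of $\Sigma(s)^{-1}$ and $\Sigma(0)$. Indeed, with $P=\Sigma(0)^{1/2}$, the identity $\int(tx+1-t)^{-1}\mu(dt)=x^{-1/2}$ gives $R_s=P(P\Sigma(s)P)^{-1/2}P$. Thus
$$R_0=I,\qquad R_s\Sigma(s)R_s=\Sigma(0). \tag{8}$$

Put $J_t=t\Sigma(0)+(1-t)\Sigma(0)^{-1}$. Since $-J_t\preceq t\Sigma'\preceq J_t$, each coefficient in the power series of $(J_t+st\Sigma')^{-1}$ lies between $-J_t^{-1}$ and $J_t^{-1}$. Moreover $\int J_t^{-1}\mu(dt)=I$. So every Taylor coefficient of $R_s$ has operator norm at most 1. For $|s|\le1/4$, the matrices $R_s$, $R_s^{-1}$, $\dot R_s$ and $\ddot R_s$ therefore have norm at most $C$, however small the eigenvalues of $\Sigma(0)$ are.

Define $G^s=\bar G+\mathcal A_s\eta$, where
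$$(\mathcal A_s\eta)_j=\sqrt{v_j(s)/v_j}\,R_s\eta_j .$$
This map leaves $(I-\Pi)G$ unchanged. By (8),
$$\mathbb E_\nu X(G^s)=\bar G\bar G^{\mathsf T}/r+\Sigma(0)\quad\text{for all }|s|\le1/4. \tag{9}$$

Let $\gamma_s$ be the prior density of $G$. The likelihood ratio between parameters $s$ and $0$ on $\mathcal H$ is $\mathcal L_s=\mathbb E_\nu[\gamma_s(G)/\gamma_0(G)]$. Change variables to $G^s$ and apply Jensen's inequality. The terms containing $\tau_t$ cancel by (9), leaving
$$-\log\mathcal L_s\le f(s):=f_1(s)+f_2(s),$$
where
$$f_1(s)=\sum_t\mathbb E_\nu\log\frac{a_t(G)}{a_t(G^s)},\qquad f_2(s)=\mathbb E_\nu\log\frac{\gamma_0(G)}{\gamma_s(G^s)\det\mathcal A_s}.$$
Note that $f(0)=0$. We bound $f''$ from above on $|s|\le1/4$.

**Step 5: the likelihood term.** Fix $t$, and write $m=m_t$, $a=a_t(G^s)$ and $\bar a=\mathbb E_\nu a$. By (9), $\bar a$ does not depend on $s$, so $\dot a$ and $\ddot a$ have mean zero.

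Each of $a,\dot a,\ddot a$ is a constant plus a quadratic function of the form in (7), with
$$\|w\|_F\le\frac Cr\|m\bar G\|_F\le C\sqrt{\frac{\|m\|\bar a}r},\qquad\|\mathcal B\|_{\rm HS}\le\frac Cr\sqrt{r\,\mathrm{Tr}\,m^2}\le C\sqrt{\frac{\|m\|}r}.$$
So $a-\bar a$, $\dot a$ and $\ddot a$ all have $L^4(\nu)$-norm at most $C\sqrt{\|m\|\bar a/r}$.

The function $\sqrt a$ is $C$-Lipschitz in $H$, so $\nu(a\le\bar a/4)\le Ce^{-c\bar a}$. Together with $a\ge1$, this gives $\|1/a\|_{L^4(\nu)}\le C/\bar a$. By Hölder's inequality,
$$\frac{d^2}{ds^2}\mathbb E_\nu[-\log a]=\mathbb E_\nu\frac{\dot a^2}{a^2}+\mathbb E_\nu\frac{\ddot a\,(a-\bar a)}{a\bar a}\le\frac{C\|m\|}{r\bar a}.$$
Summing over $t$ and using $1/\bar a\le\mathbb E_\nu[1/a_t(G)]$, we obtain
$$f_1''\le\frac Cr\,\mathbb E_\nu\Xi. \tag{10}$$

**Step 6: the prior term.** Put $B_s=R_s^2$ and $\Omega=\sum_j\Sigma_j/(2v_j)$. We have
$$\log\det\mathcal A_s=r\log\det B_s+\frac{(d-k)r}2\sum_j\log\frac{v_j(s)}{v_j}.$$
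So, up to a constant independent of $s$,
$$f_2(s)=\sum_j\left[\frac{\|\bar G_j\|_F^2}{2v_j(s)}+\frac{kr}2\log v_j(s)\right]+r\big[\mathrm{Tr}(B_s\Omega)-\log\det B_s\big].$$
The first sum has second derivative at most $C(\|\bar G\|_F^2+kr)$.

Let $\zeta=\sum_j\|\Sigma_j-v_jI\|_F$. Since $v_1(s)+v_2(s)=3$,
$$D(s):=\Sigma(s)-3I=\sum_j\frac{v_j(s)}{v_j}(\Sigma_j-v_jI).$$
Equation (8) now reads $3(B_s-I)=D(0)-R_sD(s)R_s$. It follows that $B_s-I$, $\dot B_s$ and $\ddot B_s$ have Frobenius norm at most $C\zeta$, as does $\Omega-I$. The last term of $f_2$ therefore has second derivative
$$r\,\mathrm{Tr}\big(\ddot B_s(\Omega-B_s^{-1})\big)+r\,\mathrm{Tr}\big((B_s^{-1}\dot B_s)^2\big)\le Cr\zeta^2 .$$

Integration by parts under $\nu$ gives
$$\Pi\bar G_j=v_j\,\mathbb E_\nu\Pi S_j,\qquad\Sigma_j-v_jI=\frac{v_j}r\,\mathbb E_\nu\big[\Pi S_j\eta_j^{\mathsf T}\big].$$
Test the second identity against matrices of unit Frobenius norm, and use Cauchy–Schwarz with $\Sigma_j\preceq8I$. Together with the first identity, this yields
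$$\|\Pi\bar G\|_F^2+r\zeta^2\le C\,\mathbb E_\nu\|S\|_F^2 .$$
Combining these bounds with (10), we have $f''\le CW$ on $\mathcal G$, where
$$W=kr+\|(I-\Pi)G\|_F^2+\mathbb E_\nu\|S\|_F^2+\frac1r\mathbb E_\nu\Xi .$$
(If $\Pi=0$, the map is trivial and this bound is immediate.)

**Step 7: conclusion.** Integrate by parts under the posterior of $G$ given the record alone. Since $\Pi$ is a function of the record,
$$\mathbb E\big\langle(I-\Pi)G_j,\;G_j/v_j-S_j\big\rangle=\mathbb E[kr].$$
By Cauchy–Schwarz, $\mathbb E\|(I-\Pi)G\|_F^2\le C\,\mathbb E[kr+\|S\|_F^2]$. With (3), (4) and $\mathbb E\Xi\le b$, this gives
$$\mathbb EW\le C\Lambda b/r .$$

We also have $\mathbb E\mathcal L_{-s}=1$. By Markov's inequality, with probability at least $0.97$ all three of the following hold: $\mathcal G$ occurs, $W\le100\,\mathbb EW$, and $\mathcal L_{-s}\le100$.

On this event, $f(s)+f(-s)\le Cs^2W$ and $f(-s)\ge-\log\mathcal L_{-s}\ge-\log100$. Hence
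$$-\log\mathcal L_s\le f(s)\le\frac{Cs^2\Lambda b}r+\log100 .$$
If $P_0(\mathcal E)\ge1/2$, then $\mathcal E$ meets this event with probability at least $0.47$. Therefore
$$P_s(\mathcal E)=\mathbb E[\mathcal L_s\mathbf 1_{\mathcal E}]\ge\frac1{300}\exp\left(-\frac{Cs^2\Lambda b}r\right).\qquad∎$$
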